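# How many weights does a state-following critic need? Steady-state limits for the linear quadratic regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the number of weights that a state following (StaF) critic needs in order to learn the optimal control at the current state is studied for the $n$-dimensional integrator with quadratic cost. The update laws are assumed to be time-invariant, to receive the cost only through Bellman errors, and to converge to an exponentially stable equilibrium while the state is held fixed or a constant load is applied. Although $n+1$ kernels can represent the optimal control exactly, relative error $\epsilon$ on arbitrarily ill-conditioned costs requires at least $(1-\epsilon^2)^2n^2/2$ weights, for any kernels, gains, and neighborhood radius. For bounded condition number, small $\epsilon$, and $n\gg\log(1/\epsilon)$, the least number of weights is asymptotic to an explicit constant times $n\log(1/\epsilon)$. At a held state, the StaF update laws attain this order with a purpose-built basis.

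## I. Introduction

Adaptive dynamic programming (ADP) solves optimal control problems online by adjusting the weights of a value function estimate to reduce the Bellman error (BE) [1]. In model-based ADP, the BE is also evaluated at states that the system does not visit [2]. Both the computation and the required excitation grow with the number of weights. Even for the linear quadratic regulator (LQR), a global basis has $n(n+1)/2$ elements.

The StaF method of Kamalapurkar, Rosenfeld, and Dixon [3] starts from the fact that feedback uses only the slope of the value function at the current state. The basis functions travel with the state, and the value function is approximated on a small ball. According to [3, Sec. II], $n+2$ kernels suffice for approximation when the ball is small, and the simulations there use $n+1$. The approximation theory is developed in [4], and the method is combined with a regional approximation in [5]. These results bound the number of kernels for which accurate weights *exist*, and they establish ultimate boundedness. They do not determine how many weights are needed for the BE to *select* accurate values.

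Related limitations have been studied in other forms. The bias of BE minimization over a given basis is described by an oblique projection in [6]. Sample efficiency for the LQR with the full quadratic basis is studied in [7], [8]. Lower bounds for linear algebra, such as [9], count the queries made by an algorithm. None of these results limits the size of a critic that may evaluate the BE indefinitely.

The contribution of this paper is a set of lower bounds on the number of weights, together with constructions that match them. The lower bounds apply to time-invariant update laws that are designed independently of the cost and converge to an exponentially stable equilibrium. The control error is measured in steady state, with the state either held fixed or kept away from the origin by a constant load.

For the integrator with sufficiently ill-conditioned costs, $L\le n^2/2$ weights leave a worst-case relative error of at least about $(1-\sqrt{2L}/n)^{1/2}$ (Theorem 3). Hence, with $o(n^2)$ weights, the worst-case error approaches that of applying no control. For bounded condition number, the best error decays exponentially in $L/n$, and the exponent is found exactly when $L=o(n^2)$ (Theorems 4 and 6). Thus, following the state can save weights, but shrinking the neighborhood cannot substitute for them. At a held state, the update laws of [3] attain the optimal order with a specially constructed basis (Theorem 7). A bound for exact learning on general linear plants is also given (Theorem 5).

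The key observation is that the equilibrium equations of a critic are affine in the cost. A critic with $L$ weights therefore reaches the same steady state on a family of costs of codimension at most $L$. The use of indistinguishable inputs is standard in information-based complexity [10]. The proofs also use the rank bound of Barvinok and Pataki [11], [12], and the degeneration of a matrix square root to a Cholesky factor, which is a matrix analogue of the limit in [13]. The use of Zolotarev numbers for Cauchy matrices [15] and the evaluation of matrix square roots by shifted linear systems [16] are known techniques.

## II. StaF Kernels and Supporting Results

The kernels of [3] are $\sigma_j(y,x)=e^{y^Tc_j(x)}$, where the centers $c_j(x)$ lie in a ball $B_r(x)$. If $n+1$ centers are affinely independent, then a linear combination of the kernels can have any prescribed value and gradient at $y=x$. Hence, the errors found in this paper are not caused by an inability to represent the optimal control.

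In the following, $\mathbb S^n$ denotes the real symmetric $n\times n$ matrices, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. Two known results are stated for later use.

**Theorem 1** ([11], [12]). *If an affine subspace of $\mathbb S^n$ of codimension at most $L$ contains a positive semidefinite matrix, then it contains one whose rank $j$ satisfies $j(j+1)/2\le L$.*

For $\kappa>1$, define
$$
Z_k(\kappa)=\min_{a_1,\dots,a_k\in[1,\kappa]}\ \max_{z\in[1,\kappa]}\ \prod_{j=1}^k\Big(\frac{z-a_j}{z+a_j}\Big)^2,
\qquad
\gamma(\kappa)=\frac{2\pi\,\mathsf K(1/\kappa)}{\mathsf K(\sqrt{1-\kappa^{-2}})},
$$
where $Z_0=1$ and $\mathsf K$ is the complete elliptic integral of the first kind, as a function of the modulus. The function $\gamma$ is smooth and positive, and $\gamma(\kappa)\sim\pi^2/\log(4\kappa)$ as $\kappa\to\infty$.

**Theorem 2** (Zolotarev; see [14], [15]). *For all $k\ge0$,*
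$$
e^{-k\gamma(\kappa)}\le Z_k(\kappa)\le4e^{-k\gamma(\kappa)}.
$$

The following consequence is classical. A proof is included to fix the constants.

**Lemma 1.** *Let $0<a<b$ and $k\ge1$. There exist $s_j>0$ and $\alpha_j\in\mathbb R$ such that*
$$
f(\lambda)=\alpha_0+\sum_{j=1}^k\frac{\alpha_j}{\lambda+s_j}
$$
*is positive for $\lambda>0$ and satisfies $|f(z^2)/z-1|\le4e^{-(k+1/2)\gamma(b/a)}$ for all $z\in[a,b]$.*

*Proof.* By scaling, there are $a_1,\dots,a_{2k+1}>0$ such that $\phi(z)=\prod_j(a_j-z)/(a_j+z)$ satisfies $|\phi|\le\zeta=Z_{2k+1}(b/a)^{1/2}<1$ on $[a,b]$. Write $\prod_j(a_j+z)=p_0(z^2)+zp_1(z^2)$. Both $p_0$ and $p_1$ have degree $k$ and positive coefficients. By the Hermite–Biehler theorem, the zeros of $p_1$ are simple and negative. Hence $f=\frac{1-\zeta^2}{1+\zeta^2}\,\frac{p_0}{p_1}$ has the stated form. Furthermore,
$$
\frac{f(z^2)}{z}=\frac{1-\zeta^2}{1+\zeta^2}\cdot\frac{1+\phi(z)}{1-\phi(z)}
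\in\Big[\frac{(1-\zeta)^2}{1+\zeta^2},\frac{(1+\zeta)^2}{1+\zeta^2}\Big].
$$
The relative error is at most $2\zeta$, and Theorem 2 applies. ∎

## III. StaF Learning for the Linear Quadratic Regulator

### A. Problem Formulation

Consider the plant and the cost
$$
\dot x=Ax+Bu,\qquad J=\int_0^\infty\big(x^TQx+u^TRu\big)\,dt, \tag{1}
$$
where $(A,B)$ is stabilizable and $Q,R\succ0$. The plant and $R$ are fixed, and a single design is required to work for a set of matrices $Q$. Except in Lemma 2 and Theorem 5, all results concern the integrator, $A=0$ and $B=R=I$, and the set
$$
\mathcal Q_\kappa=\{Q\in\mathbb S^n: I\preceq Q\preceq\kappa^2I\}.
$$

### B. Exact Solution

The optimal value function is $x^TPx$ and the optimal policy is $-R^{-1}B^TPx$, where $P$ is the stabilizing solution of
$$
A^TP+PA-PBR^{-1}B^TP+Q=0. \tag{2}
$$
For the integrator, $P=Q^{1/2}$, and the optimal closed-loop poles lie in $[-\kappa,-1]$. The following identity quantifies the concavity of the optimal value in $Q$.

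**Lemma 2.** *Let $Q_0\pm E\succ0$. Let $P_0$ and $P_\pm$ solve (2) for $Q_0$ and $Q_0\pm E$, and let $\Delta_\pm=P_\pm-P_0$. If $z(t)$ is the optimal trajectory for $Q_0$ starting from $z$, then*
$$
-z^T(\Delta_++\Delta_-)z=\sum_\pm\int_0^\infty\big|R^{-1/2}B^T\Delta_\pm z(t)\big|^2dt. \tag{3}
$$

*Proof.* By completion of squares, the cost of the input $-R^{-1}B^TP_0z(t)$ under $Q_0\pm E$ equals $z^TP_\pm z$ plus the corresponding integral in (3). The cost of a fixed input is affine in $Q$, so these two costs add up to $2z^TP_0z$. ∎

### C. Value Function Approximation

Let $\sigma(\cdot,x)$ be any vector of $L$ smooth basis functions that depends smoothly on the current state $x$. Let $y_0=x$, and let $y_1,\dots,y_N\in B_r(x)$ be extrapolation points that also depend smoothly on $x$. Denote the Jacobian of $\sigma(\cdot,x)$ at $y_i$ by $\nabla\sigma_i\in\mathbb R^{L\times n}$. For critic and actor weights $W_c,W_a\in\mathbb R^L$, define
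$$
\hat u_i=-\tfrac12R^{-1}B^T\nabla\sigma_i^TW_a,\qquad
\omega_i=\nabla\sigma_i(Ay_i+B\hat u_i).
$$
The applied control is $\hat u_0$, and the BE at $y_i$ is
$$
\delta_i=W_c^T\omega_i+y_i^TQy_i+\hat u_i^TR\hat u_i.
$$

### D. Online Learning

With time-invariant extrapolation functions, the update laws of [3] are
$$
\begin{aligned}
\dot W_c&=-\Gamma\sum_{i=0}^N\mu_i\frac{\omega_i}{\rho_i}\delta_i,\\
\dot\Gamma&=\beta\Gamma-\Gamma\sum_{i=0}^N\mu_i\frac{\omega_i\omega_i^T}{\rho_i^2}\,\Gamma,\\
\dot W_a&=-\eta_{a1}(W_a-W_c)-\eta_{a2}W_a+\sum_{i=0}^N\frac{\mu_i}{4\rho_i}G_iW_a\,\omega_i^TW_c .
\end{aligned} \tag{4}
$$
Here $\rho_i=(1+\nu|\omega_i|^2)^{1/2}$, $G_i=\nabla\sigma_iBR^{-1}B^T\nabla\sigma_i^T$, $\mu_0=\eta_{c1}$, and $\mu_i=\eta_{c2}/N$ for $i\ge1$. All gains are positive.

The matrix $Q$ appears only in the $L$ equations for $W_c$, and it appears affinely. The lower bounds use no other feature of (4).

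**Definition 1.** A *learning system with $L$ weights* is a differential equation
$$
\dot\theta=F(\theta,Q)=F_0(\theta)+F_1(\theta)[Q] \tag{5}
$$
on an open subset of a Euclidean space, together with a continuous control output $u(\theta)$. The maps $F_0$ and $F_1$ are continuously differentiable, and each $F_1(\theta)$ is a linear map on $\mathbb S^n$ of rank at most $L$. The maps $F_0$, $F_1$, and $u$ do not depend on $Q$. The initial condition may be any continuous function of $Q$.

The dimension of $\theta$ is unrestricted, so the actor and the gain matrix are not counted. Definition 1 also allows the centers and the extrapolation points to depend on the weights.

The optimal control vanishes at the origin, so accuracy has to be tested at another state. Two tests are considered.

* **Held state.** The state is fixed at some $x\ne0$ while the weights evolve. This describes learning that is fast relative to the plant.
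* **Constant load.** The loop is closed, the state is a component of $\theta$, and $\dot x=u(\theta)+d$ for a constant $d\neq0$. In (4), the BE is still computed from the nominal model. No separation of time scales is assumed.

## IV. Steady-State Analysis

Let $\mathcal Q$ be a convex set of positive definite matrices.

**Assumption 1.** For each $Q\in\mathcal Q$, the solution of (5) converges to an equilibrium $\theta_\infty(Q)$ at which $\partial F/\partial\theta$ is Hurwitz.

Let $x_\infty$ and $u_\infty$ be the limiting state and control. The *error* of a learning system on $\mathcal Q_\kappa$ is the least $\epsilon$ such that
$$
|u_\infty+Q^{1/2}x_\infty|\le\epsilon\,|Q^{1/2}x_\infty|\qquad\forall Q\in\mathcal Q_\kappa, \tag{6}
$$
and it is infinite if no such $\epsilon$ exists. Thus, the applied control is compared with the optimal policy at the current state only.

*Remark 1.* Assumption 1 expresses the convergence that excitation conditions are intended to produce. It is not claimed to follow from them. Each lower bound can be read as an alternative: either such convergence fails for some cost, or the limit is inaccurate for some cost. A time-varying extrapolation signal is covered only through the averaged laws, in which the sums in (4) become integrals.

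The following lemma is the basis of all the lower bounds.

**Lemma 3.** *Under Assumption 1, the map $\theta_\infty$ is continuous. For each $Q_0\in\mathcal Q$, there is a subspace $\mathcal N\subset\mathbb S^n$ of codimension at most $L$ such that $\theta_\infty$ is constant on $\mathcal Q\cap(Q_0+\mathcal N)$.*

*Proof.* Fix $Q_1\in\mathcal Q$, and choose a quadratic Lyapunov function for the linearization at $\theta_\infty(Q_1)$. On any sufficiently small sublevel ellipsoid $\mathcal U$, the vector field is contracting in the associated norm and points strictly inward on the boundary. Both properties persist for $Q$ near $Q_1$. For such $Q$, the set $\mathcal U$ contains exactly one equilibrium, and this equilibrium attracts $\mathcal U$.

The solution for $Q_1$ reaches the interior of $\mathcal U$ in finite time. By continuous dependence, so does the solution for nearby $Q$. Hence, for $Q$ near $Q_1$, $\theta_\infty(Q)$ is the only equilibrium in $\mathcal U$. Since $\mathcal U$ can be taken arbitrarily small, $\theta_\infty$ is continuous.

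Let $\theta_0=\theta_\infty(Q_0)$ and $\mathcal N=\ker F_1(\theta_0)$. Then $\theta_0$ is an equilibrium for every $Q$ in the convex set $\mathcal Q\cap(Q_0+\mathcal N)$. The subset on which $\theta_\infty=\theta_0$ is nonempty. It is relatively closed by continuity and relatively open by the local uniqueness just proved. Hence it is the whole set. ∎

### A. Ill-Conditioned Costs

**Theorem 3.** *Let $L<n(n+1)/2$, let $\ell$ be the largest integer with $\ell(\ell+1)/2\le L$, and let*
$$
0\le\epsilon<\sqrt{1-\ell/n}.
$$
*There exists $\kappa$, depending only on $n$, $L$, and $\epsilon$, such that in either test every learning system with $L$ weights that satisfies Assumption 1 on $\mathcal Q_\kappa$ has error greater than $\epsilon$.*

Consequently, if an error of at most $\epsilon<1$ can be achieved with $L$ weights for every $\kappa$, then $L\ge(1-\epsilon^2)^2n^2/2$. If $\epsilon<1/\sqrt n$, then $L\ge n(n+1)/2$. This holds even if the design is changed with $\kappa$.

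*Proof.* Suppose that for each integer $t\ge2$ some such system has error at most $\epsilon$ on $\mathcal Q_{t^{n+1}}$. Define
$$
\mathbf e=\tfrac1{\sqrt n}(1,\dots,1)^T,\qquad D_t=\operatorname{diag}(t^n,\dots,t),\qquad
\mathcal K=\{p:|p-\mathbf e|\le\epsilon|p|\}.
$$
Since $\epsilon<1$, the set $\mathcal K$ is compact and does not contain $0$. If $p$ has at most $\ell$ nonzero entries, then
$$
|p-\mathbf e|^2\ge|p|^2-(\mathbf e^Tp)^2\ge(1-\ell/n)|p|^2 .
$$
Hence every vector in $\mathcal K$ has more than $\ell$ nonzero entries. A vector that violates this property is constructed in three steps.

*Step 1: Choice of a nominal cost.* It is shown that for each $t$ there is an orthogonal matrix $O$ such that the cost $Q_0=O^TD_t^2O$ yields
$$
-Ou_\infty=a\mathbf e\quad\text{for some }a>0. \tag{7}
$$
Under a constant load, $u_\infty=-d$, and (7) is obtained by rotating $d$.

For a held state, consider the hemisphere $\mathbb H=\{\xi:|\xi|=1,\ \mathbf e^T\xi\ge0\}$. Since $\mathbb H$ is contractible, there is a continuous family of orthogonal matrices $O(\xi)$ such that $O(\xi)x$ is a positive multiple of $D_t^{-1}\xi$. Define
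$$
g(\xi)=-O(\xi)\,u_\infty\big(O(\xi)^TD_t^2O(\xi)\big),
$$
which is continuous by Lemma 3. By (6), $|g(\xi)-D_tO(\xi)x|<|D_tO(\xi)x|$. Since $D_tO(\xi)x$ is a positive multiple of $\xi$, it follows that $\xi^Tg(\xi)>0$.

The orthogonal projection $\pi$ onto $\mathbf e^\perp$ identifies $\mathbb H$ with a closed ball. On its boundary, $\xi^T\pi g(\xi)=\xi^Tg(\xi)>0$. By Brouwer's theorem, $\pi g$ has a zero. At this zero, $g=a\mathbf e$ and $a\,\mathbf e^T\xi>0$, which proves (7).

*Step 2: Passage to the limit.* Let $\xi_t=D_tOx_\infty/a$, and write costs in the form $Q=O^TD_tSD_tO$. By Lemma 3, (6), and (7), there is a subspace $\mathcal N_t$ of codimension at most $L$ such that
$$
(D_tSD_t)^{1/2}D_t^{-1}\xi_t\in\mathcal K \tag{8}
$$
whenever $S\in I+\mathcal N_t$ and $D_tSD_t\in\mathcal Q_{t^{n+1}}$. The choice $S=I$ gives $\xi_t\in\mathcal K$. Shrink $\mathcal N_t$ so that its codimension is exactly $L$. By compactness of $\mathcal K$ and of the Grassmannian, $\xi_t\to\xi$ and $\mathcal N_t\to\mathcal N$ along a subsequence.

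Let $S\in I+\mathcal N$ be positive definite, and choose $S_t\in I+\mathcal N_t$ with $S_t\to S$. For large $t$, $D_tS_tD_t\in\mathcal Q_{t^{n+1}}$. The matrices $U_t=(D_tS_tD_t)^{1/2}D_t^{-1}$ satisfy $U_t^TU_t=S_t$, so they are bounded. Since $U_tD_t$ is symmetric and positive definite, $U_t$ has a positive diagonal, and
$$
(U_t)_{ij}=t^{\,j-i}(U_t)_{ji}\to0\qquad(i>j).
$$
Every limit point of $U_t$ is therefore the upper triangular Cholesky factor $U(S)$, for which $U(S)^TU(S)=S$. By (8),
$$
U(S)\xi\in\mathcal K\quad\text{for all positive definite }S\in I+\mathcal N. \tag{9}
$$

*Step 3: Rank reduction.* By Theorem 1, $I+\mathcal N$ contains a matrix $S^*\succeq0$ of rank at most $\ell$. For $s\in[0,1]$, let $S(s)=(1-s)I+sS^*$, and define
$$
m_i(s)=\inf\{\zeta^TS(s)\zeta:\ \zeta_j=\xi_j\text{ for all }j\ge i\},\qquad 1\le i\le n+1 .
$$
For $s<1$, let $p(s)=U(S(s))\xi$. Triangularity gives $m_i(s)=\sum_{j\ge i}p_j(s)^2$. Furthermore, $m_i(s)\to m_i(1)$ as $s\uparrow1$. Indeed, $m_i(s)\ge s\,m_i(1)$, and the reverse inequality in the limit follows by fixing $\zeta$.

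Suppose that $j$ is the index of the last nonzero entry of some $v\in\ker S^*$. Adding a multiple of $v$ to $\zeta$ sets $\zeta_j$ to any value, without changing the later entries or $\zeta^TS^*\zeta$. Hence $m_j(1)=m_{j+1}(1)$, and so $p_j(s)\to0$.

By Gaussian elimination, there are $\dim\ker S^*\ge n-\ell$ such indices. By (9), a limit point of $p(s)$ belongs to $\mathcal K$. It has at most $\ell$ nonzero entries, which is a contradiction. ∎

*Remark 2.* The constant in Theorem 3 is attained at a held state when $n=L=2$. The law $\dot W=Qx-W$, $W(0)=x$, learns $Qx$, and hence $|Px|=(x^TQx)^{1/2}$. In the plane, $P=(Q+\sqrt{\det Q}\,I)/\operatorname{tr}P$. Thus $Px$ lies between $x$ and $Qx$, which form an acute angle. The vector of length $|Px|/\sqrt2$ on their bisector approximates $Px$ with relative error at most $1/\sqrt2$.

### B. Costs with Bounded Condition Number

**Theorem 4.** *For each $\kappa>1$ there exists $c_\kappa>0$ with the following property. Let $1\le k\le n$ and $L<kn-\binom k2$. In either test, every learning system with $L$ weights that satisfies Assumption 1 on $\mathcal Q_\kappa$ has error*
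$$
\epsilon\ge c_\kappa\,k^{-4}e^{-k\gamma(\kappa)} .
$$

*Proof.* It can be assumed that $\epsilon\le1/2$. Let $h=(\kappa^2-1)/(4k)$, let $\mathcal I=[\sqrt{1+h},\sqrt{\kappa^2-h}]$, and let $\kappa_h$ be the ratio of the endpoints of $\mathcal I$.

Choose $\lambda_1,\dots,\lambda_k\in\mathcal I$ to maximize the determinant of the matrix $C$ with entries $C_{ij}=2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$. By Cauchy's formula,
$$
\det C=\prod_{i<j}\Big(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big)^2 .
$$
Maximality with respect to $\lambda_i$ gives
$$
\frac1{(C^{-1})_{ii}}=\max_{\lambda\in\mathcal I}\prod_{j\ne i}\Big(\frac{\lambda-\lambda_j}{\lambda+\lambda_j}\Big)^2\ge Z_{k-1}(\kappa_h).
$$
Since $C$ is positive definite, $\lambda_{\min}(C)\ge1/\operatorname{tr}C^{-1}\ge Z_{k-1}(\kappa_h)/k$.

Let $P_0=\operatorname{diag}(\lambda_1,\dots,\lambda_k,\lambda_k,\dots,\lambda_k)$ and $Q_0=P_0^2$. Let $z$ be the unit vector with $z_i=(\lambda_i/\sum_{j\le k}\lambda_j)^{1/2}$ for $i\le k$ and $z_i=0$ otherwise. The orthonormal coordinates are selected so that $z$ is a positive multiple of $x$ for a held state, and so that $P_0z$ is a positive multiple of $d$ for a constant load.

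Let $\Pi$ be the projection onto the first $k$ coordinates. The nonzero block of $\Sigma=\int_0^\infty e^{-P_0t}zz^Te^{-P_0t}dt$ is $C/(2\sum_{j\le k}\lambda_j)$. Therefore
$$
\Sigma\succeq\frac{Z_{k-1}(\kappa_h)}{2k^2\kappa}\,\Pi. \tag{10}
$$

The matrices $E\in\mathbb S^n$ with $(I-\Pi)E(I-\Pi)=0$ form a space of dimension $kn-\binom k2>L$. Hence the subspace $\mathcal N$ of Lemma 3 contains such a matrix with $\|E\|_F=h$. The costs $Q_0$ and $Q_0\pm E$ belong to $\mathcal Q_\kappa$, and they produce the same $x_\infty$ and $u_\infty$. In the notation of Lemma 2, this implies
$$
|\Delta_\pm z|\le4\kappa^2\epsilon. \tag{11}
$$
For a held state, (11) follows from (6) and the triangle inequality. For a constant load, (6) gives $|Px_\infty-d|\le2\epsilon|d|$ for $P\in\{P_0,P_\pm\}$. With $x^*=P_0^{-1}d$, it follows that $|x_\infty-x^*|\le2\epsilon|d|$, and then
$$
|\Delta_\pm x^*|\le2(1+\kappa)\epsilon|d|\le4\kappa^2\epsilon|x^*| .
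$$

On the other hand, $\pm E=P_\pm\Delta_\pm+\Delta_\pm P_0$, and $\Pi$ commutes with $P_0$. Hence
$$
h/\sqrt2\le\|E\Pi\|_F\le2\kappa\|\Delta_\pm\Pi\|_F. \tag{12}
$$
Substituting (10)–(12) into (3) yields
$$
8\kappa^2\epsilon\ \ge\ \sum_\pm\operatorname{tr}(\Delta_\pm\Sigma\Delta_\pm)\ \ge\ \frac{h^2Z_{k-1}(\kappa_h)}{8k^2\kappa^3}.
$$
Finally, $\kappa_h$ stays in a compact subinterval of $(1,\kappa]$, and $\kappa-\kappa_h=O(1/k)$. Thus $k\,|\gamma(\kappa_h)-\gamma(\kappa)|$ is bounded by a constant that depends only on $\kappa$. The lower bound in Theorem 2 completes the proof. ∎

### C. General Linear Plants

An obstruction to exact learning is present for general plants, and on arbitrarily small open sets of costs.

**Theorem 5.** *Consider the plant (1) at a held state $x$, and let $m=\operatorname{rank}[B\ \ x]$. Let $\mathcal Q$ be open and convex, and suppose that for some $Q_0\in\mathcal Q$ the optimal trajectory from $x$ spans $\mathbb R^n$. Suppose that a learning system with $L$ weights satisfies Assumption 1 on $\mathcal Q$, and that a fixed function of $\theta_\infty(Q)$ equals the optimal slope $2Px$ for all $Q\in\mathcal Q$. Then*
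$$
L\ge mn-\binom m2 .
$$

*Proof.* Let $\mathcal N$ be given by Lemma 3, and let $E\in\mathcal N$ be small. Exactness gives $\Delta_\pm x=0$. By (3) and the spanning hypothesis, $B^T\Delta_\pm=0$. Subtracting the equations (2) for $Q_0+E$ and $Q_0$ gives $E=-(A^T\Delta_++\Delta_+A)$. Hence $\mathcal N$ is contained in a linear image of $\{\Delta\in\mathbb S^n:\Delta[B\ \ x]=0\}$, which has dimension $\binom{n-m+1}2$. Therefore $L\ge\binom{n+1}2-\binom{n-m+1}2=mn-\binom m2$. ∎

The bound is $n(n+1)/2$ for a fully actuated plant. It is $2n-1$ when $B$ has rank one and $x\notin\operatorname{range}B$.

## V. Attainability of the Bounds

### A. Learning Systems with the Optimal Number of Weights

For the integrator and the local critic $\hat V(y)=-2u^Ty$, the BE is $\delta(y)=y^TQy-|u|^2$. Hence
$$
\delta(x+a+b)-\delta(x+a)-\delta(x+b)+\delta(x)=2a^TQb .
$$
The systems in the next theorem can therefore be driven by BEs from an arbitrarily small ball around the state.

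**Theorem 6.** *Let $\kappa>1$ and $k\ge1$. In either test, there exist learning systems that satisfy Assumption 1 on $\mathcal Q_\kappa$, start from initial conditions independent of $Q$, and have*

*(a) $kn$ weights and error at most $4e^{-k\gamma(\kappa)}$;*

*(b) $n(n+1)/2$ weights and error zero.*

*Proof.* (a) Let $f$ be given by Lemma 1 on $[1,\kappa]$, and set
$$
\dot v_j=\eta\big(x-(Q+s_jI)v_j\big),\qquad v_j(0)=0,\qquad u=-\alpha_0x-\sum_{j=1}^k\alpha_jv_j .
$$
For a held state, this linear system is exponentially stable. Under a constant load, the closed loop is a singularly perturbed linear system. Its fast matrices $-(Q+s_jI)$ and its slow matrix $-f(Q)$ are Hurwitz. Hence it is exponentially stable for large $\eta$ [18, Ch. 11], uniformly on the compact set $\mathcal Q_\kappa$. In both tests $u_\infty=-f(Q)x_\infty$, and Lemma 1 gives the bound.

(b) Use the Riccati flow $\dot{\hat P}=Q-\hat P^2$, $\hat P(0)=I$, with $u=-\hat Px$ (cf. [17]). Diagonalizing $Q$ shows that $\hat P\to P$. The linearization $\Delta\mapsto-(P\Delta+\Delta P)$ is Hurwitz. Under a constant load, the state equation is in cascade with this flow and has the Hurwitz limit matrix $-P$. ∎

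**Corollary 1.** *Fix $\kappa>1$ and either test. Let $L^*(n,\epsilon)$ be the least number of weights of a learning system that satisfies Assumption 1 on $\mathcal Q_\kappa$ with error at most $\epsilon$. For all $\epsilon$ below a threshold depending only on $\kappa$, $L^*$ is within $\kappa$-dependent constant factors of $n\min\{n,\log(1/\epsilon)\}$. If $\epsilon\to0$ and $n/\log(1/\epsilon)\to\infty$, then*
$$
L^*(n,\epsilon)\sim\frac{n\log(1/\epsilon)}{\gamma(\kappa)} .
$$

*Proof.* Theorem 6 gives $L^*\le\min\{n\lceil\log(4/\epsilon)/\gamma\rceil,\ n(n+1)/2\}$. Let $k_0$ be the largest integer with $c_\kappa k_0^{-4}e^{-k_0\gamma}>\epsilon$, so that $k_0\sim\log(1/\epsilon)/\gamma$. With $k=\min\{k_0,n\}$, Theorem 4 gives $L^*\ge kn-\binom k2$. This is at least $kn/2$, and it is asymptotic to $kn$ when $k=o(n)$. ∎

### B. Attainment by the StaF Update Laws

The systems in Theorem 6 do not use the least-squares regressor. The next result shows that the laws (4) also attain the order $n\log(1/\epsilon)$. The basis is built for this purpose and does not consist of exponential kernels.

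**Theorem 7.** *Let $x\ne0$ be a held state, and let $r>0$, $\kappa>1$, and $k\ge1$. There exist $L=kn+1$ polynomial basis functions, distinct extrapolation points in $B_r(x)$, and positive gains, all independent of $Q$, such that (4) satisfies Assumption 1 on $\mathcal Q_\kappa$ with error at most $4e^{-k\gamma(\kappa^2)}$. The initial weights depend on $Q$ only through one weighted sum of state costs in $B_r(x)$.*

*Proof.* The basis is designed so that minimization of the squared BE solves the shifted linear systems of Theorem 6(a).

*Step 1: Design.* Choose $n(n+1)/2+1$ points $z_i$ in the interior of $B_r(x)$ such that the map $Q\mapsto(z_i^TQz_i)_i$ is injective on $\mathbb S^n$. Choose $b_i>0$ such that the vector $(b_i^2)_i$ is not in its range. Define the linear functionals
$$
\bar q(Q)=\frac{\sum_ib_i^2\,z_i^TQz_i}{\sum_ib_i^4},\qquad \psi_i(Q)=b_i^2\bar q(Q)-z_i^TQz_i,
$$
and rescale the $b_i$ so that $\bar q(I)=1$. Then $1\le\bar q\le\kappa^2$ on $\mathcal Q_\kappa$, and $\sum_ib_i^2\psi_i=0$. By the choice of $z_i$ and $b_i$, the $\psi_i$ vanish simultaneously only at $Q=0$. Hence they span the dual of $\mathbb S^n$.

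Let $f$ be given by Lemma 1 on $[1/\kappa,\kappa]$. For $W=(w,v_1,\dots,v_k)\in\mathbb R\times(\mathbb R^n)^k$, define
$$
H_Q(W)=\sum_{j=1}^k\big(v_j^T(Q+s_j\bar qI)v_j-2\bar q\,w\,x^Tv_j\big).
$$
This is a quadratic form in $W$ that is linear in $Q$. Hence $H_Q(W)=\sum_i\psi_i(Q)W^TM_iW$ for constant symmetric matrices $M_i$. Replacing each $M_i$ by $M_i+cb_i^2I$ leaves the sum unchanged, so it can be assumed that $M_i\succ0$.

Write $M_i=\sum_{m=1}^{2L-1}l_{im}l_{im}^T$, where any $L$ of the vectors $l_{i1},\dots,l_{i,2L-1}$ are linearly independent. Such vectors are obtained by applying a suitable invertible linear map to any $2L-1$ vectors with this independence property. Set $l_{i,2L}=0$.

For the moment, use $2L$ copies of each $z_i$ as the extrapolation points, and treat the Jacobians in (4) as free matrices. For a small $\tau>0$, prescribe
$$
\tfrac12\nabla\sigma_{im}^TW=(b_iw,\ \tau l_{im}^TW,\ 0,\dots,0)^T,\qquad
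\tfrac12\nabla\sigma_0^TW=\alpha_0wx+\sum_j\alpha_jv_j. \tag{13}
$$
Take $\eta_{c2}=N$, $\beta=\eta_{a2}=1$, $\Gamma(0)=I$, and $W_c(0)=W_a(0)=(\sqrt{\bar q},0,\dots,0)$.

*Step 2: The reduced system.* Set $\nu=\eta_{c1}=0$, and replace the actor equation by $W_a=W_c=W$. Then
$$
\delta_{im}=-\psi_i-b_i^2(w^2-\bar q)-\tau^2(l_{im}^TW)^2,\qquad\omega_{im}=\nabla_W\delta_{im}.
$$
With $\mathcal E=\sum\delta_{im}^2$ and $\Omega=\sum\omega_{im}\omega_{im}^T$, the laws (4) become
$$
\dot W=-\tfrac12\Gamma\nabla\mathcal E(W),\qquad\frac d{dt}\Gamma^{-1}=-\Gamma^{-1}+\Omega(W). \tag{14}
$$

Substitute $w=\sqrt{\bar q}+\tau\chi$. Since $\sum_ib_i^2\psi_i=0$,
$$
\tau^{-2}\Big(\mathcal E-2L\sum_i\psi_i^2\Big)\longrightarrow 8L\bar q\Big(\sum_ib_i^4\Big)\chi^2+2H_Q(\sqrt{\bar q},v)
$$
as $\tau\to0$. The convergence is in $C^2$ on bounded sets of $(\chi,v)$, uniformly in $Q\in\mathcal Q_\kappa$. The limit is a uniformly strongly convex quadratic function. Its minimizer is $\chi=0$, $v_j=\sqrt{\bar q}\,(Q/\bar q+s_jI)^{-1}x$.

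At this minimizer, (13) gives the control $-\sqrt{\bar q}\,f(Q/\bar q)x$. The spectrum of $(Q/\bar q)^{1/2}$ lies in $[1/\kappa,\kappa]$, so the relative error is at most $4e^{-(k+1/2)\gamma(\kappa^2)}$.

Hence there exist a closed ball $\mathcal B$ centered at $(\chi,v)=0$ and a value $\tau>0$ such that, for all $Q\in\mathcal Q_\kappa$:

* $\mathcal E$ is strongly convex on $\mathcal B$, and it is larger on the boundary than at the center;
* $w>0$ on $\mathcal B$;
* the minimizer $W^*$ of $\mathcal E$ on $\mathcal B$ gives relative error at most $4e^{-(k+1/4)\gamma(\kappa^2)}$.

The matrix $\Omega$ is positive definite on $\mathcal B$. To see this, let $Y$ be orthogonal to every $\omega_{im}$. The choice $m=2L$ shows that the first entry of $Y$ is zero. It follows that $(l_{im}^TW)(l_{im}^TY)=0$ for all $m$. Since $W\ne0$, at least $L$ of the numbers $l_{1m}^TW$ are nonzero. Hence $Y=0$.

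By (14), $\Gamma$ is bounded above and below while $W\in\mathcal B$, and $\mathcal E$ is nonincreasing. Therefore $W$ remains in $\mathcal B$ and converges to $W^*$, and $\Gamma\to\Omega(W^*)^{-1}$. In the coordinates $(W,\Gamma^{-1})$, the Jacobian at the limit is block triangular. Its diagonal blocks $-\frac12\Gamma\nabla^2\mathcal E$ and $-I$ are Hurwitz.

*Step 3: The full system.* Keep $\tau$ and the matrices (13) fixed. Move the copies to nearby points of $B_r(x)$ that are distinct from each other and from $x$, and take $\nu,\eta_{c1}>0$ small. These changes are small in $C^1$ on compact sets. With $\vartheta=(W_c,\Gamma^{-1})$ and $\tilde W=W_a-W_c$, the laws (4) take the form
$$
\dot\vartheta=\Phi(\vartheta,\tilde W),\qquad\dot{\tilde W}=-\eta_{a1}\tilde W+\Psi(\vartheta,\tilde W),
$$
where $\Phi$ and $\Psi$ do not depend on $\eta_{a1}$.

Fix $Q$. Let $\vartheta^*$ be the limit of (14), and let $X\succ0$ be a strict Lyapunov matrix for its Jacobian. For small perturbations and large $\eta_{a1}$, the full system is contracting in the metric $\operatorname{diag}(X,I)$ on a ball around $(\vartheta^*,0)$ whose radius is independent of $\eta_{a1}$. The implicit function theorem, applied to $\Phi=0$ and $\tilde W=\Psi/\eta_{a1}$, gives an equilibrium that tends to the center of this ball as the perturbations and $1/\eta_{a1}$ tend to zero.

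On bounded time intervals $\tilde W=O(1/\eta_{a1})$, so the solution stays close to that of (14). It therefore comes close to the center of the ball, and then converges to the equilibrium. The Jacobian there is Hurwitz by contraction.

This argument is uniform over a neighborhood of $Q$. By compactness, one choice of parameters works on all of $\mathcal Q_\kappa$ and gives error at most $4e^{-k\gamma(\kappa^2)}$. Since the points are now distinct, Hermite interpolation provides a polynomial map $\sigma$ with the Jacobians (13). ∎

### C. Comparison

Table I evaluates Theorem 3 for the kernel counts proposed in [3]. The entries are values of $\sqrt{1-\ell/n}$, rounded down, and they do not depend on the radius of the neighborhood.

**Table I.** Lower bounds on the worst-case relative control error as $\kappa\to\infty$, under Assumption 1.

| $n$ | $n+1$ weights | $n+2$ weights | Weights for zero error |
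|---|---|---|---|
| 2 | no obstruction | no obstruction | 3 |
| 3 | 57% | 57% | 6 |
| 4 | 70% | 50% | 10 |
| 10 | 77% | 77% | 55 |
| 100 | 93% | 93% | 5050 |

The regulation example in [3] uses three kernels in dimension two. This is the largest dimension in which $n+1\ge n(n+1)/2$, so that example cannot exhibit the obstruction. The present results do not contradict the stability theorem of [3], which concerns ultimate boundedness without a load. They limit the accuracy of the learned control away from the origin.

## VI. Conclusion

In this paper the number of weights needed to learn the optimal control is separated from the number needed to represent it. For the integrator with quadratic cost, $n+1$ StaF kernels represent the optimal control at the current state exactly. However, a cost-independent, time-invariant learning law that converges exponentially needs nearly $n(n+1)/2$ weights to be accurate on all costs. For a fixed bound on the condition number and small $\epsilon$, the requirement is of order $n\min\{n,\log(1/\epsilon)\}$. Neither requirement is reduced by shrinking the neighborhood.

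The lower bounds concern steady-state control error. They do not cover unaveraged time-varying extrapolation, or the accumulated cost of a transient without a load. The condition number in Theorem 3 is obtained by compactness and is not explicit. It also remains open whether exponential kernels can attain the order $n\log(1/\epsilon)$ under the update laws (4).
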